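# Superlinear SQP Methods Exist Exactly When the Constraint Space Is Asplund

Claude

*Autonomous unpublished manuscript*

**Abstract** Levy used supercalm multifunctions to prove superlinear convergence of a primal sequential quadratic programming (SQP) method for finitely many constraints. We determine how far such a conclusion can reach when the variable lies in $\ell^2$ and the constraints take values in a Banach space $\mathcal Z$. We consider all deterministic methods that use function values, first derivatives and Hessians of the Lagrangian. They are started within a fixed small distance of a primal–dual solution of a smooth problem with second-order growth. Some method converges R-superlinearly on every such problem if and only if $\mathcal Z$ is Asplund. Otherwise, as for $C[0,1]$, $L^1$ and $L^\infty$, every method is at best linearly convergent on some convex quadratic problem with a Slater point. For separable $\mathcal Z$, that problem has a unique multiplier and passes Levy's derivative test. For infinite-dimensional $\mathcal Z$, the optimal worst-case error after $k$ evaluations is $k^{-\Theta(k)}$ if $\mathcal Z$ is superreflexive and $e^{-\Theta(k)}$ if it is not.

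**Key words** supercalmness · sequential quadratic programming · lower bounds · Asplund spaces · superreflexivity.

**AMS Subject Classification** Primary: 90C55, 46B22 · Secondary: 49J53, 90C48.

## 1. Introduction

A sequence $x_k$ converges to $\bar x$ *R-superlinearly* if $\|x_k-\bar x\|^{1/k}\to0$. This is weaker than the Q-superlinear convergence produced by the supercalm multifunctions of Levy [11]. We ask when it can be achieved for

$$\min f_0(x)\ \text{ over } x\in\mathcal X \text{ with } g(x)\in K, \tag{1}$$

where $\mathcal X=\ell^2$, the set $K$ is closed and convex in a real Banach space $\mathcal Z$, and $f_0$ and $g$ are twice continuously Fréchet differentiable. For $u\in\mathcal Z^*$ we write $\ell_u:=f_0+\langle u,g\rangle$.

For finite-dimensional nonlinear programs, [11] studies a primal SQP method with Hessians $\nabla^2(f_0+g_u)$, leaving free both the functions $g_u$ and the updating of $u$. A unique multiplier and a second-order condition give superlinear convergence, provided the Hessians tend to the right limit. Supercalmness is defined there in normed spaces, but its derivative characterization uses finite dimensions, and a remark suggests weak\* convergence as a way to relax that restriction. It is therefore natural to ask whether some choice of Hessians, updates or subproblems preserves superlinear convergence in infinite dimensions. The answer depends only on the geometry of $\mathcal Z$.

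Throughout, fix $\Lambda\ge2$ and $0<\varepsilon\le(10\Lambda^2)^{-3}$. The class $\mathcal C(\mathcal Z)$ consists of the problems (1), with starting pairs $(x_0,y_0)$, for which there are a feasible $\bar x$ and a $\bar y\in\mathcal Z^*$ with $\|x_0-\bar x\|\le\varepsilon$, $\|y_0-\bar y\|\le\varepsilon$ and

$$\|g(x+d)-g(x)-\nabla g(x)[d]\|\le\Lambda\|d\|^2, \tag{2}$$

$$\big|\ell_u(x+d)-\ell_u(x)-\nabla\ell_u(x)[d]-\tfrac12\nabla^2\ell_u(x)[d,d]\big|\le\Lambda\|d\|^3, \tag{3}$$

$$f_0(x)+\langle\bar y,g(x)-z\rangle+\Lambda\|g(x)-z\|^2\ge f_0(\bar x)+\|x-\bar x\|^2/\Lambda. \tag{4}$$

These are required for $x$ and $x+d$ within $1/\Lambda$ of $\bar x$, for $u$ within $1/\Lambda$ of $\bar y$, and for all $z\in K$. Condition (4) is quadratic growth of the augmented Lagrangian. It holds for large $\Lambda$ at any Karush–Kuhn–Tucker pair with $\nabla^2\ell_{\bar y}(\bar x)$ coercive. For ordinary nonlinear programs it follows from the standard second-order sufficient condition [18]. No constraint qualification is imposed.

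A *method* is a deterministic procedure that is given $K,\Lambda,\varepsilon,x_0,y_0$ and makes a sequence of *calls*. In each call it chooses $(x,u)\in\mathcal X\times\mathcal Z^*$ and receives

$$f_0(x),\quad\nabla f_0(x),\quad g(x),\quad\nabla g(x),\quad\nabla^2\ell_u(x). \tag{5}$$

After $k$ calls it announces an estimate $x_k$. Computation between calls is unrestricted.

This covers Levy's method with $g_u=\langle u,g\rangle$ or, at two calls per iteration, with any smooth penalty $g_u=\varphi_u\circ g$, under any update computed from (5). It also covers quasi-Newton SQP, stabilized SQP and second-order corrections. It does not cover methods that receive the whole $\mathcal Z$-valued second derivative of $g$, as in [2].

The local results for SQP that we know rest on some stability of the multipliers. In Banach spaces it comes from strong regularity or strong subregularity of the optimality system [1, 6]. In finite dimensions it comes from uniqueness together with polyhedrality [3] or with calmness of the multiplier mapping [12]. Stabilized SQP [21] dispenses with uniqueness, and was recently extended to finite-dimensional piecewise linear-quadratic problems, where an error bound is available [8]. We know of no earlier characterization of the constraint spaces that admit a superlinear method. The nearest analogues are in learning theory, where uniform convexity governs regret [19] and infinite trees obstruct learning with finitely many mistakes [5].

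Section 2 gives a method that is R-superlinear on all of $\mathcal C(\mathcal Z)$ when $\mathcal Z$ is Asplund. Section 3 proves the lower bound and the two characterizations, and then returns to Levy's multifunction.

## 2. Convergence of a Relaxed Primal SQP Method via Dentability

We use two standard descriptions of Asplund spaces [15, Chapter 2]. First, $\mathcal Z$ is Asplund if and only if each separable closed subspace has separable dual. Second, it is Asplund if and only if each nonempty bounded subset of $\mathcal Z^*$ has nonempty intersections of arbitrarily small diameter with weak\* open half-spaces.

If $\mathcal Z$ is superreflexive, then so is $\mathcal Z^*$. By [16], $\mathcal Z^*$ then has an equivalent norm with modulus of convexity at least $\kappa t^q$, for some $\kappa>0$ and $q\ge2$.

**LEMMA 2.1 (centers).** *Let $\mathcal Z$ be Asplund, let $B\subseteq\mathcal Z^*$ be a closed ball of radius at most $1$, and let $0<\eta\le1$. One can assign a point $c_\eta(P)\in P$ to each nonempty weak\* compact convex $P\subseteq B$ so that every chain $P_1\supseteq P_2\supseteq\cdots$ of such sets satisfying*

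$$\operatorname{dist}(c_\eta(P_j),P_{j+1})\ge\eta$$

*is finite. If $\mathcal Z$ is superreflexive, the assignment can be chosen so that such chains have length at most $C\eta^{-q}$, with $C$ and $q$ depending only on $\mathcal Z$.*

*Proof.* We use the weak\* dentability derivation (cf. [10]). Put $B_0:=B$. Obtain $B_{\alpha+1}$ from $B_\alpha$ by deleting every weak\* open half-space whose intersection with $B_\alpha$ has diameter less than $\eta/2$. At limit ordinals take intersections. These sets are weak\* compact and decrease strictly while nonempty, so they are eventually empty.

By compactness, there is a largest $\alpha$ with $P\cap B_\alpha\ne\emptyset$. Call it the rank of $P$, and choose $c=c_\eta(P)$ in this intersection.

Suppose that $y\in P\cap B_\alpha$ and $\|y-c\|\ge\eta$. The set $B_\alpha$ is convex, and any half-space containing $(y+c)/2$ also contains $y$ or $c$. So this midpoint lies in $P\cap B_{\alpha+1}$, a contradiction. Hence ranks decrease strictly along a chain, and the chain is finite.

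In the superreflexive case, translate $B$ to the origin and scale the uniformly convex norm so that $\|\cdot\|\le|\cdot|\le R\|\cdot\|$. Let $c_\eta(P)$ minimize $|\cdot|$ over $P$. Consecutive centers $c,c'$ of a chain satisfy $|c|\le|c'|\le R$ and $|c-c'|\ge\eta$, so

$$|c|\le|(c+c')/2|\le|c'|\big(1-\kappa(\eta/|c'|)^q\big)\le|c'|-\kappa R^{1-q}\eta^q .$$

The length is thus at most $1+R^q\kappa^{-1}\eta^{-q}$. □

When $\mathcal Z$ is not Asplund, we let $c_\eta(P)$ be any point of $P$.

For a point $x$, a parameter $u$ and a radius $\rho$, consider the subproblem

$$\begin{gathered}\min\ f_0(x)+\nabla f_0(x)[d]+\tfrac12\nabla^2\ell_u(x)[d,d]+\langle u,v\rangle\\ \text{over }\ \|d\|\le\rho,\quad\|v\|\le\Lambda\rho^2,\quad z:=g(x)+\nabla g(x)[d]-v\in K.\end{gathered} \tag{6}$$

To *solve* (6) is to choose a feasible pair whose value $m$ is within $\rho^3$ of the infimum. Its *point* is $x+d$ and its *residual* is $s:=g(x+d)-z$. If (6) is infeasible, we set $m:=\infty$.

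Let $\theta_i:=4^{-i}/(10\Lambda^2)$ for $i\ge0$, and let $B$ be the closed ball of radius $\varepsilon$ about $y_0$.

**The Relaxed Primal SQP Method:** Start with $x:=x_0$, $r:=\varepsilon$ and $P:=B$. Cycle $n=1,2,\dots$ has three steps.

1. Let $N_i$ be the number of earlier failures at level $i$. Level $0$ is always *eligible*. Level $i\ge1$ is eligible if $r\le\theta_i^3$ and $2^{i+1}(N_i+1)\le n$. For the largest eligible $i$, put $\theta:=\theta_i$ and $u:=c_{\theta^3}(P)$.
2. Solve (6) for $(x,u,r)$, obtaining value $m'$, point $x'$ and residual $s'$. Then solve it for $(x',u,\theta r)$, obtaining $m''$ and, if feasible, $x''$.
3. If $m''\le m'+\theta^2r^2$, the cycle is a *success*: replace $(x,r)$ by $(x'',\sqrt\theta\,r)$. Otherwise it is a *failure*: replace $P$ by
$$\{y\in P\mid\langle y-u,s'\rangle\ge\theta^2r^2/(2\Lambda)\}.$$

A cycle uses two calls, at $(x,u)$ and $(x',u)$. The estimate $x_k$ is the value of $x$ after $\lfloor k/2\rfloor$ cycles.

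**PROPOSITION 2.1 (convergence of the relaxed method).** *On every problem in $\mathcal C(\mathcal Z)$ the method is well defined, and the following hold.*

(i) *For any $\mathcal Z$, we have $\|x_k-\bar x\|\le\varepsilon\,2^{-(k-1)/4}$.*

(ii) *If $\mathcal Z$ is Asplund, then $\|x_k-\bar x\|^{1/k}\to0$.*

(iii) *If $\mathcal Z$ is superreflexive, then $\|x_k-\bar x\|\le k^{-ck}$ for $k\ge k_0$, where $c>0$ and $k_0$ depend only on $\mathcal Z$ and $\Lambda$.*

*Proof.* We first show that each cycle preserves

$$\|x-\bar x\|\le r\le\varepsilon,\qquad\bar y\in P. \tag{7}$$

Under (7), all points used in the cycle are within $3\varepsilon$ of $\bar x$, and $\|u-\bar y\|\le2\varepsilon$. Hence (2)–(4) apply. Write $\bar f:=f_0(\bar x)$ and $E:=2\Lambda r^3$. Since $r\le\theta^3$ at every eligible level, we have $E\le\theta^2r^2/(4\Lambda)$.

Consider either subproblem of the cycle, in the notation of (6). By (2), any feasible pair has $\|s\|\le2\Lambda\rho^2$. Its objective value is the second-order Taylor polynomial of $\ell_u$ minus $\langle u,z\rangle$. By (3), this value is within $\Lambda\rho^3$ of $f_0(x+d)+\langle u,s\rangle$. Since $\Lambda\|s\|^2\le\Lambda\rho^3$, condition (4) gives

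$$\|x+d-\bar x\|^2/\Lambda+\bar f-m\le\langle\bar y-u,s\rangle+E. \tag{8}$$

If the base point $x$ is within $\rho$ of $\bar x$, then the choice $d=\bar x-x$, $z=g(\bar x)$ is feasible and has $s=0$. In that case

$$m\le\bar f+\Lambda\rho^3+\rho^3\le\bar f+E. \tag{9}$$

In particular, the first subproblem is feasible and $m'\le\bar f+E$.

In a success, (8) for the second subproblem yields

$$\|x''-\bar x\|^2/\Lambda\le\theta^2r^2+2E+4\varepsilon\Lambda\theta^2r^2\le2\theta^2r^2 .$$

Since $2\Lambda\theta\le1$, we get $\|x''-\bar x\|\le\sqrt\theta\,r$.

In a failure there are two cases.

- If $\|x'-\bar x\|>\theta r$, then (8) and (9) for the first subproblem give $\langle\bar y-u,s'\rangle\ge\theta^2r^2/\Lambda-2E$.
- If $\|x'-\bar x\|\le\theta r$, then (9) for the second subproblem gives $\bar f\ge m''-E>m'+\theta^2r^2-E$. Now (8) gives $\langle\bar y-u,s'\rangle\ge\theta^2r^2-2E$.

Both bounds are at least $\theta^2r^2/(2\Lambda)$, so $\bar y$ stays in $P$. This proves (7).

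Because $\|s'\|\le2\Lambda r^2$, every $y$ that remains after a failure satisfies

$$\|y-u\|\ge\theta^2/(4\Lambda^2)>2\theta^3. \tag{10}$$

At level $0$ this exceeds the diameter of $B$, so level $0$ never fails. For $i\ge1$, the eligibility rule gives $N_i\le n/2^{i+1}$ after $n$ cycles. Thus at least $n/2$ of the first $n$ cycles succeed. A success at level $i$ multiplies $r$ by at most $2^{-i-1}$. The radius after $n$ cycles therefore satisfies $r_n\le\varepsilon2^{-n/2}$, which proves (i).

Now let $\mathcal Z$ be Asplund. By (10) and Lemma 2.1, the total number $M_i$ of failures at level $i$ is finite. Level $i$ is therefore eligible in every cycle from

$$n_i:=\max\{12i+1,\ 2^{i+1}(M_i+1)\}$$

onward. For $n\ge4n_i$, at least $n/4$ of the first $n$ cycles are successes at level $i$ or higher, so

$$r_n\le\varepsilon\,2^{-in/4}. \tag{11}$$

Since $i$ is arbitrary, (ii) follows.

If $\mathcal Z$ is superreflexive, then $M_i\le C\theta_i^{-3q}$. Hence $4n_i\le2^{bi}$ for all $i\ge1$, with $b$ depending only on $\mathcal Z$ and $\Lambda$. Taking $i=\lfloor b^{-1}\log_2n\rfloor$ in (11) proves (iii). □

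*Remarks.* In contrast with [11, Proposition 2.1], the parameters $u$ need not converge. The second subproblem certifies either that the primal error has dropped or that $u$ is separated from $\bar y$. Using an ordinal rank to limit the number of such separations parallels the ordinal Littlestone dimension of [5]. We count calls only, and make no claim about the cost of computing centers or solving (6).

## 3. Geometric Characterizations of Superlinear Convergence

Let $D\in\{1,2,\dots,\infty\}$ and $\Omega:=\{0,1\}^D$. For a binary word $\sigma$, let $[\sigma]$ be the set of $\omega\in\Omega$ that begin with $\sigma$. For words of length less than $D$, put $\chi_\sigma:=1_{[\sigma0]}-1_{[\sigma1]}$.

A *Haar system of depth $D$ and constant $A$* consists of vectors $h,h_\sigma$ in the unit ball of $\mathcal Z$ and functionals $y_\omega$ of norm at most $A$, with

$$\langle y_\omega,h\rangle=1,\qquad\langle y_\omega,h_\sigma\rangle=\chi_\sigma(\omega)\qquad(\omega\in\Omega).$$

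The next lemma puts three classical theorems into this form.

**LEMMA 3.1 (Haar systems).**

(i) *If $\mathcal Z$ is not Asplund, it has a Haar system of infinite depth and constant $6$. If $\mathcal Z$ is also separable, $\omega\mapsto y_\omega$ can be taken weak\* continuous.*

(ii) *If $\mathcal Z$ is not superreflexive, it has Haar systems of every finite depth with constant $8$.*

(iii) *If $\mathcal Z$ is infinite-dimensional, it has a Haar system of each finite depth $D$ with constant $2\sqrt{D+1}$.*

*Proof.* By the Hahn–Banach theorem, it suffices to work in a subspace.

(i) Take a separable closed subspace $\mathcal Z_0$ with nonseparable dual. Stegall's theorem [20, Theorem 1] provides an operator $T\colon\mathcal Z_0\to C(\Omega)$ with $\|T\|\le1$, and vectors $b_\sigma$ with $\|b_\sigma\|\le3/2$, such that

$$\sum_\sigma\|Tb_\sigma-1_{[\sigma]}\|\le1/2 .$$

Put $a:=b_\emptyset$ and $a_\sigma:=b_{\sigma0}-b_{\sigma1}$. Using the uniform measure on $\Omega$, define an operator on $C(\Omega)$ by

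$$W\varphi:=\Big(\int\varphi\Big)(Ta-1)+\sum_\sigma2^{|\sigma|}\Big(\int\varphi\chi_\sigma\Big)(Ta_\sigma-\chi_\sigma).$$

Then $\|W\|\le1/2$. Orthogonality gives $(I+W)1=Ta$ and $(I+W)\chi_\sigma=Ta_\sigma$. So $V:=(I+W)^{-1}T$ has norm at most $2$, with $Va=1$ and $Va_\sigma=\chi_\sigma$. Take $h:=a/3$, $h_\sigma:=a_\sigma/3$ and $\langle y_\omega,z\rangle:=3(Vz)(\omega)$.

(ii) By James's characterization of superreflexivity [9, 17], for $N=2^D$ there are $b_1,\dots,b_N$ and $b_1^*,\dots,b_N^*$ in the unit balls with $\langle b_i^*,b_j\rangle=1/2$ for $i\le j$ and $0$ for $i>j$. Put $b_0:=0$, and identify $\Omega$ with $\{1,\dots,N\}$ lexicographically. If $[\sigma0]=(l,m]$ and $[\sigma1]=(m,r]$, take $h_\sigma:=(2b_m-b_l-b_r)/4$. Take also $h:=b_N/4$ and $y_i:=8b_i^*$.

(iii) By Dvoretzky's theorem, there are $2^D$ vectors such that the norm of any linear combination lies between one half and one times the Euclidean norm of its coefficients. Label them $h,h_\sigma$. The prescribed values of $y_\omega$ on these vectors are $\pm1$ in $D+1$ places and $0$ elsewhere, which gives the bound. □

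For the lower bound, write $\mathcal X=\ell^2\times\mathbb R$ with points $x=(\xi,t)$, and fix a unit vector $e_1\in\ell^2$. Given a Haar system, put $\tau:=\varepsilon/(2A)$, $(x_0,y_0):=(0,0)$ and

$$K:=\{z\mid\langle y_\omega,z\rangle\le0\ \ \forall\omega\in\Omega\},\qquad f_0(\xi,t):=\tfrac12\|\xi-\tau e_1\|^2+\tfrac12(t+\tau)^2 . \tag{12}$$

These data do not depend on the method.

The proof below uses the resisting oracle and tridiagonal quadratic familiar from first-order lower bounds [13, 14]. A single Hessian would normally reveal that quadratic completely. The Haar system hides its unexplored part from every multiplier the method tries, while the true multiplier sees all of it.

**PROPOSITION 3.1 (lower bound).** *Let $n\in\{1,2,\dots,\infty\}$, and suppose $\mathcal Z$ has a Haar system of depth $D\ge3n^3$ and constant $A$. For every method there is a continuous quadratic $g$ such that, with the data (12), the problem belongs to $\mathcal C(\mathcal Z)$ and*

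$$\|x_k-\bar x\|\ge\Big(\frac{\varepsilon}{10A}\Big)^{k+2}\qquad(0\le k<n). \tag{13}$$

*Moreover, each $\langle y_\omega,g\rangle$ is convex, $g(0,1)\in\operatorname{int}K$, and $\nabla^2\ell_{\bar y}\succeq I$.*

*Proof.* We construct orthonormal vectors $e_j$, vectors $z_j\in\mathcal Z$ and words $\sigma_j$, starting from $\sigma_0:=\emptyset$. With $\xi_j:=\langle\xi,e_j\rangle$ and $\gamma_j(\xi):=(\xi_{j+1}-\xi_j)^2/8$, the constraint mapping will be

$$g(\xi,t):=\big(\tfrac12\|\xi\|^2-t\big)h+\sum_{j=1}^n\gamma_j(\xi)\,z_j . \tag{14}$$

*The construction.* Let the $j$th call be $(x^j,u_j)$. Choose a unit vector $e_{j+1}$ orthogonal to $e_1,\dots,e_j$ and to the $\ell^2$ components of $x^1,\dots,x^j$ and $x_0,\dots,x_{j-1}$.

Next consider the $2^{j^2+1}$ words $\nu$ that extend $\sigma_{j-1}$ by $j^2+1$ letters, and the vectors

$$a_\nu:=(\langle u_1,h_\nu\rangle,\dots,\langle u_j,h_\nu\rangle)\in\mathbb R^j .$$

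Among these, choose a basis $a_{\nu_1},\dots,a_{\nu_d}$ of their span with maximal volume. By Cramer's rule, each $a_\nu$ has coordinates in $[-1,1]^d$ with respect to it.

Divide this cube into $(2j)^d\le2^{j^2}$ cells of side $1/j$. More than $2^{j^2}$ words lie outside the basis, so two of them, $\nu$ and $\nu'$, share a cell. Thus $a_\nu-a_{\nu'}=\sum_l\beta_la_{\nu_l}$ with $|\beta_l|\le1/j$. Set

$$z_j:=h_\nu-h_{\nu'}-\sum_l\beta_lh_{\nu_l},\qquad\sigma_j:=\nu0 .$$

The words involved have disjoint cylinders, so

$$\|z_j\|\le3,\qquad\langle u_i,z_j\rangle=0\quad(i\le j), \tag{15}$$

$$|\langle y_\omega,z_j\rangle|\le1,\qquad\langle y_\omega,z_j\rangle=\begin{cases}1&\text{if }\omega\in[\sigma_j],\\0&\text{if }\omega\notin[\sigma_{j-1}].\end{cases} \tag{16}$$

The depth suffices because $|\sigma_j|=\sum_{i\le j}(i^2+2)\le3j^3$.

Answer the $j$th call using (14) with the sum stopped at $j$. For $i>j$, the function $\gamma_i$ and its gradient vanish at $x^j$, and $\langle u_j,z_i\rangle=0$. The answers therefore agree with (5) for the final $g$.

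*Membership in the class.* Since $\sum_j\gamma_j(\xi)\le\|\xi\|^2/2$, the series (14) converges absolutely. Its quadratic part $Q$ satisfies $\|Q(d)\|\le2\|d\|^2$, which gives (2). Condition (3) is trivial. The same estimate and (16) show that each $\langle y_\omega,g\rangle$ is convex. Also $g(0,1)=-h\in\operatorname{int}K$.

Choose $\bar\omega\in\bigcap_j[\sigma_j]$. By (16) and $\gamma_j\ge0$,

$$\max_\omega\langle y_\omega,g(\xi,t)\rangle=\langle y_{\bar\omega},g(\xi,t)\rangle=\tfrac12\|\xi\|^2+\sum_j\gamma_j(\xi)-t . \tag{17}$$

So the solution $\bar x=(\bar\xi,\bar t)$ is the projection of $(\tau e_1,-\tau)$ onto a closed convex set containing $0$. Hence $\|\bar x\|\le\sqrt2\,\tau$.

The scalar constraint (17) has a Slater point, and its multiplier is $\lambda=\bar t+\tau$. From $\bar t\ge0$ and $f_0(\bar x)\le f_0(0)$ we get $\tau\le\lambda\le\sqrt2\,\tau$. Put $\bar y:=\lambda y_{\bar\omega}$. As $A\ge1$, both $\|\bar x\|$ and $\|\bar y\|$ are at most $\varepsilon$.

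The function $\ell_{\bar y}$ has Hessian at least $I$ and attains its minimum $f_0(\bar x)$ at $\bar x$. Since $\langle\bar y,z\rangle\le0$ on $K$, condition (4) follows.

*The error.* Stationarity in the direction $e_j$ reads

$$(1+\lambda)\bar\xi_j+\frac\lambda4\sum_{i\sim j}(\bar\xi_j-\bar\xi_i)=\begin{cases}\tau&\text{if }j=1,\\0&\text{if }j>1,\end{cases} \tag{18}$$

where $i\sim j$ runs over the neighbors of $j$ among the indices of the $e_i$.

If some $\bar\xi_j$ were negative, square summability would give a smallest one, and (18) would fail there. So all $\bar\xi_j\ge0$. Then (18) gives

$$\bar\xi_1\ge\frac{\tau}{1+5\lambda/4}\ge\frac\tau5,\qquad\bar\xi_{j+1}\ge\frac{\lambda}{4+6\lambda}\,\bar\xi_j\ge\frac\tau5\,\bar\xi_j .$$

The estimate $x_k$ has no component along $e_{k+2}$. Hence $\|x_k-\bar x\|\ge\bar\xi_{k+2}\ge(\tau/5)^{k+2}$, which is (13). □

**THEOREM 3.1 (Asplund characterization).** *A real Banach space $\mathcal Z$ has either both or neither of the following properties.*

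(a) *It is Asplund.*

(b) *Some method converges R-superlinearly on every problem in $\mathcal C(\mathcal Z)$.*

*If it has neither, then every method satisfies $\|x_k-\bar x\|\ge(\varepsilon/60)^{k+2}$ for all $k$ on some convex quadratic problem in $\mathcal C(\mathcal Z)$ with a Slater point.*

*Proof.* Proposition 2.1(ii) gives (a)⇒(b). If (a) fails, apply Proposition 3.1 with $n=\infty$ to the system from Lemma 3.1(i). □

For a rate that is uniform over the class, define

$$E_k(\mathcal Z):=\inf_{\text{methods}}\ \sup_{\mathcal C(\mathcal Z)}\|x_k-\bar x\| .$$

**THEOREM 3.2 (superreflexivity characterization).** *Let $\mathcal Z$ be infinite-dimensional.*

(i) *If $\mathcal Z$ is superreflexive, there is $c>0$ with $k^{-2k}\le E_k(\mathcal Z)\le k^{-ck}$ for all large $k$.*

(ii) *Otherwise, $(\varepsilon/80)^{k+2}\le E_k(\mathcal Z)\le\varepsilon\,2^{-(k-1)/4}$ for all $k$.*

*In particular, $E_k(\mathcal Z)^{1/k}\to0$ if and only if $\mathcal Z$ is superreflexive.*

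*Proof.* The upper bounds are in Proposition 2.1. For the lower bounds, use Proposition 3.1 with $n=k+1$ and $D=3(k+1)^3$. In case (ii), Lemma 3.1(ii) gives $A=8$. In case (i), Lemma 3.1(iii) gives $A\le4(k+1)^{3/2}$, so the right side of (13) is at least $k^{-(3/2+o(1))k}$. □

*Remarks.* The usual infinite-dimensional constraint spaces fall into three groups.

| $\mathcal Z$ | Best guarantee on $\mathcal C(\mathcal Z)$ |
|---|---|
| $\ell^p$, $L^p[0,1]$ with $1<p<\infty$ | uniform rate $k^{-\Theta(k)}$ |
| $c_0$, or any other Asplund space that is not superreflexive | R-superlinear on each problem, with no uniform superlinear rate |
| $C[0,1]$, $L^1[0,1]$, $L^\infty[0,1]$, $\ell^1$, $\ell^\infty$ | linear |

The negative results also exclude Q-superlinear convergence, while the positive ones assert only R-superlinear convergence. The hard problem depends on the method and on $\varepsilon$, although $\Lambda=2$ serves throughout. Its construction uses both that $\mathcal X$ is infinite-dimensional and that the method is deterministic.

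The obstruction already occurs for ordinary pointwise inequalities.

**COROLLARY 3.1.** *Let $T$ be a compact metric space. Consider the problems in $\mathcal C(C(T))$ whose constraints are $g(x)(s)\le0$ for all $s\in T$. Some method is R-superlinear on all of them if and only if $T$ is countable.*

*Proof.* If $T$ is countable, then $C(T)^*=\ell^1(T)$ is separable, and Theorem 3.1 applies.

Otherwise $T$ contains a copy of $\Omega=\{0,1\}^\infty$. The Borsuk–Dugundji theorem [7] gives a positive linear extension operator $J\colon C(\Omega)\to C(T)$ with $J1=1$. Then $h=1$, $h_\sigma=J\chi_\sigma$ and the evaluations at $\omega\in\Omega$ form a Haar system with $A=1$.

The mapping (14) takes values in the range of $J$, so $g(x)\le0$ holds on $T$ exactly when it holds on $\Omega$. We may therefore replace $K$ in (12) by the smaller cone of nonpositive functions. This preserves the feasible set, condition (4) and the proof of (13). □

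### 3.1. Partial Supercalmness Revisited

We finish by checking the hard problem against the conditions of [11]. With $g_{\bar u}=\langle\bar y,g\rangle$, $H:=\nabla^2\ell_{\bar y}$ and $\bar q:=-\nabla f_0(\bar x)$, Levy's multifunction [11, (8)] has $x'\in S(x,q)$ exactly when

$$q-\bar q=H[x'-\bar x]+\nabla g(x)^*(y-\bar y)\quad\text{for some }y\in N_K\big(g(x)+\nabla g(x)[x'-x]\big). \tag{19}$$

His derivative test [11, Theorem 3.3(a)] requires that $p'=0$ whenever

$$\bar x+\alpha_kp_k'\in S(\bar x+\alpha_kp_k,\ \bar q+\alpha_kq_k),\qquad\alpha_k\downarrow0,\quad(p_k,p_k',q_k)\to(p,p',0)\text{ in norm}. \tag{20}$$

In finite dimensions this is equivalent to partial supercalmness with respect to $x$. That property implies $\|x'-\bar x\|=o(\|x-\bar x\|)$ for $x'\in S(x,\bar q)$ as $x,x'\to\bar x$.

**PROPOSITION 3.2.** *In Proposition 3.1, let $n=\infty$ and let $\omega\mapsto y_\omega$ be weak\* continuous, as can be arranged in every separable non-Asplund space. Then $\bar y$ is the only multiplier and $S$ passes the derivative test, but $S$ is not partially supercalm with respect to $x$ at $(\bar x,\bar q)$ for $\bar x$.*

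*Proof.* The barycenters $\int y_\omega\,d\mu$ of probability measures form a weak\* compact convex set on which $\langle\cdot,h\rangle=1$. By the bipolar theorem, the polar cone of $K$ consists of their nonnegative multiples.

*Uniqueness.* Summing (18) over the indices greater than $j$ gives $\bar\xi_j>\bar\xi_{j+1}$, so every $\gamma_j(\bar\xi)$ is positive. By (16), $\bar\omega$ is then the only active index. Stationarity in $t$ fixes the mass of a multiplier at $\lambda$. Thus $\bar y$ is the only multiplier.

*The derivative test.* Given (20), let $y^k$ be corresponding multipliers in (19). The $t$-component of (19) gives $\langle y^k,h\rangle\to\lambda$, so the $y^k$ are bounded. Every weak\* cluster point is a multiplier at $\bar x$, and hence $y^k\to\bar y$ weak\*.

For $x=\bar x+\alpha_kp_k$ and $x'=\bar x+\alpha_kp_k'$,

$$g(x)+\nabla g(x)[x'-x]-g(\bar x)=\alpha_k\nabla g(x)[p_k']-\alpha_k^2Q(p_k).$$

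Monotonicity of $N_K$ and (19) therefore give

$$\langle Hp_k',p_k'\rangle\le\langle q_k,p_k'\rangle-\langle y^k-\bar y,Q(p_k)\rangle .$$

The right side tends to $0$ because $Q(p_k)$ converges in norm. Since $H\succeq I$, we get $p'=0$.

*Failure of supercalmness.* Let $j\to\infty$, and put

$$\delta:=\Big(\sum_{i\ge j}\bar\xi_i^2\Big)^{1/4},\qquad x=(\xi,\bar t):=(\bar\xi+\delta e_{j+1},\bar t).$$

For $q=\bar q$, relation (19) is the optimality system of a strongly convex problem with a Slater point. So it has a solution $x'=(\xi',t')$ with some multiplier $y$. Write $\lambda':=\langle y,h\rangle=\lambda+t'-\bar t$, so that $\|y\|\le A\lambda'$. Monotonicity, as above, gives

$$\|x'-\bar x\|^2\le2\delta^2\|y-\bar y\|\le2A\delta^2(2\lambda+\|x'-\bar x\|).$$

Hence $x'\to\bar x$ and $\lambda'\to\lambda$. Suppose that $\|x'-\bar x\|=o(\delta)$, as partial supercalmness would require.

Put $w_i:=\langle y,z_i\rangle/\lambda'\in[-1,1]$. The coefficient of $z_i$ in the linearized constraint is $b_i:=\gamma_i(\xi')-\gamma_i(\xi'-\xi)$.

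The vector $z_j$ uses at most $j+2$ of the available words. So some $\omega$ has $\langle y_\omega,z_i\rangle=1$ for $i<j$ and $0$ for $i\ge j$. Feasibility at this $\omega$ and complementarity give

$$\sum_{i\ge j}w_ib_i\ \ge\ \sum_{i<j}(1-w_i)b_i\ \ge\ -2\sum_{i<j}\gamma_i(\xi'-\bar\xi)=-o(\delta^2).$$

The left side equals $-(w_j+w_{j+1})\delta^2/8+o(\delta^2)$, so $w_j+w_{j+1}\le o(1)$. The $e_{j+1}$-component of $\nabla g(x)^*(y-\bar y)$ is then

$$\tfrac14\big(\lambda'(w_j+w_{j+1})-2\lambda\big)\delta+o(\delta)\le-\tfrac12\lambda\delta+o(\delta).$$

By (19) this component is $o(\delta)$, a contradiction. □

*Remark.* Gaps between directional and uniform first-order estimates are well known in infinite dimensions; see [4]. Here the gap occurs for a convex problem with a Slater point, one active constraint, a unique multiplier and a coercive Hessian, and changing the method does not remove the loss of superlinear convergence on this class. The hypothesis $u_k\to\bar u$ of [11] also cannot be realized in norm. By (15) and (16), every finite linear combination of the multipliers that the method ever tries lies at distance at least $\lambda/3$ from $\bar y$.
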